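\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Exact controllability created by memory]{A DENSITY CRITERION FOR CREATING EXACT CONTROLLABILITY BY AN OPERATOR-VALUED MEMORY KERNEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
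Lakhel's study of neutral integro-differential equations with fractional noise assumes that the linear control map built from Grimmer's resolvent operator is onto. We determine how far this assumption reaches. Given a semigroup on an infinite-dimensional separable Hilbert space and a bounded control operator, some kernel of Grimmer's class makes the map onto if and only if the semigroup is surjective, the control operator is not compact, and the control sees a fixed proportion of the high-frequency quasimodes. The control time can then be prescribed. For the wave equation in a smooth bounded domain, with any control set of positive measure and any control time, the kernels that give exact controllability form an open dense set. Kernels are allowed to be nonlocal in space. The results pass to the stochastic equation with Lipschitz drift and contractive neutral term, provided the delays are positive at the final time and the controls may anticipate the noise.
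\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Integro-differential equations, resolvent operators, exact controllability, quasimodes, fractional Brownian motion.

\noindent\textbf{AMS Subject Classification:} 93B05; 45K05; 35L05; 60H20.

\section{Introduction}

Memory appears in models of viscoelastic bodies and of heat conduction, and in control theory it is usually treated as a perturbation to be overcome. One starts from a controllable memoryless equation and asks whether controllability survives. For hyperbolic equations it often does, see \cite{kim,fyz}. Pandolfi \cite{pan} showed, for scalar kernels and boundary controls, that even the sharp control time is unchanged. An abstract theory for compact perturbations of exactly controllable systems is given in \cite{duol}, and \cite{survey} is a recent survey.

Lakhel \cite{lak} considered the neutral stochastic system
\begin{equation}\label{eq1}
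\left\{\begin{aligned}
dy(t)&=\Big[Ay(t)+\int_0^tB(t-s)y(s)\,ds+F(t,x(t-\rho(t)))+\Gamma u(t)\Big]dt\\
&\qquad+\sigma(t)\,dB^H(t),\\
y(t)&=x(t)+G(t,x(t-r(t))),\quad 0\le t\le T,\\
x(t)&=\varphi(t),\quad -\tau\le t\le0 .
\end{aligned}\right.
\end{equation}
Here $A$ generates a strongly continuous semigroup $S(t)$ on a Hilbert space $X$, the control operator $\Gamma:U\to X$ is bounded, $r$ and $\rho$ are continuous delays with values in $[0,\tau]$, and $B^H$ is a fractional Brownian motion with $H\in(\frac12,1)$. The kernel $B$ belongs to Grimmer's class $\cK$, recalled in Section 2, and so has a resolvent operator $R_B(t)$. The central hypothesis of \cite{lak}, called $(\cH.6)$ there, says that
\begin{equation}\label{W}
W_T^B:L^2(0,T;U)\to X,\qquad W_T^Bu=\int_0^TR_B(T-s)\Gamma u(s)\,ds,
\end{equation}
has a bounded right inverse, that is, that $W_T^B$ is onto. This hypothesis concerns $R_B$ and not $S$. It may therefore hold for systems that are not controllable without memory, and it is natural to ask for which pairs $(A,\Gamma)$ it can hold at all.

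We answer this question for every infinite-dimensional separable Hilbert space $X$. Theorem \ref{th1} states that $W_T^B$ is onto for some $B\in\cK$ if and only if
\begin{itemize}
\item $S(t)$ is onto for all $t\geq0$,
\item $\Gamma$ is not compact, and
\item at all high frequencies, $\Gamma^*$ is bounded below on a fixed proportion of the quasimodes of $A^*$, in the sense of hypothesis $(\cH.3)$ below.
\end{itemize}
In particular the answer does not depend on $T$. The kernel that we construct for this theorem may be large.

For the wave equation in a smooth bounded domain we prove more. Fix a control set of positive measure and a time $T>0$. Theorem \ref{th2} shows that the viscoelastic kernels of Grimmer's class giving exact controllability are open and dense. Thus an arbitrarily small memory term removes both the geometric control condition of \cite{blr} and the minimal time imposed by finite propagation speed. Our kernels are nonlocal in space, and we make no such claim for kernels that are differential operators. As in \cite{lak,pan}, we prescribe the state at time $T$. We do not ask the system to remain at rest afterwards, which is a different problem \cite{lzz}. Corollary \ref{cor1} carries these results over to \eqref{eq1} when $r(T),\rho(T)>0$, with controls that need not be adapted.

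The closest earlier results are the following. Without memory, the first two conditions are classical necessary conditions, due to Louis and Wexler \cite{lw} and to Triggiani \cite{tri}. For unitary groups, Burq and Zworski \cite{bz} and Miller \cite{mil} related exact controllability to the observation of \emph{all} quasimodes. Our third condition replaces ``all'' by ``a fixed proportion'', and the trace argument proving its necessity is in the spirit of Landau's density theorem \cite{lan}. Mixing eigenfunctions within spectral windows by means of the local Weyl law is an idea of Zelditch \cite{zel}. Chatterjee and Galkowski \cite{cg} used it to make small perturbations of the Laplacian quantum uniquely ergodic. We know of no earlier characterization of the systems that memory can make exactly controllable, and of no earlier genericity result like Theorem \ref{th2}. The main device in both constructions is that a kernel vanishing on $[0,T/2]$ enters $R_B$ affinely on $[0,T]$. We can therefore choose the resolvent operator first and compute the kernel afterwards.

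Section 2 collects the facts needed on fractional noise and resolvent operators. Section 3 contains the criterion and its consequence for \eqref{eq1}. Section 4 treats the heat equation and two wave equations.

\section{Preliminaries}

Throughout, $X$ and $U$ are real separable Hilbert spaces, $\dim X=\infty$, and $Y=D(A)$ carries the graph norm. Spaces and operators are complexified when complex scalars occur. We write $(f\star g)(t)=\int_0^tf(t-s)g(s)\,ds$, so that $1\star f$ is a primitive of $f$. For a Banach space $E$, $\cD(E)$ denotes the smooth functions $\R\to E$ that vanish on $(-\infty,0]$. The norm $\|\cdot\|_\infty$ is the supremum over $[0,T]$.

\subsection{Fractional Brownian motion}
Let $B^H=\sum_n\sqrt{q_n}\,\beta_n^H\epsilon_n$, where $(\epsilon_n)$ is an orthonormal basis of a separable Hilbert space, $q_n\ge0$, $\sum q_n<\infty$, and the $\beta_n^H$ are independent real fractional Brownian motions with $H\in(\frac12,1)$. Let $\cL_2^0$ be the space of operators $\psi$ into $X$ with $\|\psi\|_{\cL_2^0}^2=\sum q_n\|\psi\epsilon_n\|^2<\infty$. For deterministic $\psi\in L^2(0,T;\cL_2^0)$ one has, see \cite{carab} and \cite[Lemma 2.2]{lak},
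\begin{equation}\label{wiener}
\E\Big\|\int_0^t\psi\,dB^H\Big\|^2\le2Ht^{2H-1}\int_0^t\|\psi(s)\|^2_{\cL_2^0}\,ds .
\end{equation}

\subsection{Partial integro-differential equations}
Grimmer's class $\cK$ consists of the maps $B:[0,\infty)\to\cL(Y,X)$ such that, for each $y\in Y$, the function $B(\cdot)y$ is bounded and differentiable, with bounded and uniformly continuous derivative. This is hypothesis $(\mathcal A.2)$ of \cite{lak}. We regard $B(t)$ as a bounded operator on $Y$ and do not require it to be closed in $X$. The class $\cK$ is a Banach space for the norm
\[
\|B\|=\sup_t\|B(t)\|_{\cL(Y,X)}+\sup_t\|B'(t)\|_{\cL(Y,X)}.
\]

\begin{theorem}[{\cite[Theorems 2.5 and 3.7]{gri}}]\label{grimmer}
For $B\in\cK$ there is a unique strongly continuous family $R=R_B$ in $\cL(X)$ with $R(0)=I$ such that, for $y\in Y$, $R(\cdot)y\in C([0,\infty);Y)\cap C^1([0,\infty);X)$ and
\begin{equation}\label{res}
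R'y=ARy+B\star Ry=RAy+R\star By .
\end{equation}
If $f$ is continuous and $x\in C([0,\infty);Y)\cap C^1([0,\infty);X)$ solves
\begin{equation}\label{lin}
x'=Ax+B\star x+f
\end{equation}
with $x(0)=0$, then $x=R\star f$.
\end{theorem}

The next lemma rests on the standard integration by parts in the memory term, compare \cite{dgs}.

\begin{lemma}\label{lem1}
Let $B\in\cK$, $R=R_B$ and $T>0$.
\begin{itemize}
\item[(a)] If $f\in\cD(X)$, then $x=R\star f$ lies in $\cD(Y)$, solves \eqref{lin}, and
\[
\sup_{[0,T]}\|1\star x\|_Y+\|B\star x\|_\infty\le C(\|x\|_\infty+\|1\star f\|_\infty).
\]
The constant depends only on $T$ and on an upper bound for $\|B\|$.
\item[(b)] The map $B\mapsto W_T^B$ is continuous in operator norm.
\item[(c)] $R=S+S\star K$, where $K$ is strongly continuous in $\cL(X)$.
\item[(d)] $R=R^\sharp+R^\flat$, where $R^\flat$ is strongly continuous in $\cL(X,Y)$, $R^\sharp(t)Y\subset Y$, and $R^\sharp(t)A-AR^\sharp(t)$ extends to an element of $\cL(X)$ that is bounded uniformly on $[0,T]$.
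\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ be a solution of \eqref{lin} that is continuous in $Y$, and put $\xi=1\star x$. Then
\[
A\xi=x-x(0)-1\star f-B\star\xi,\qquad B\star x=B(0)\xi+B'\star\xi ,
\]
and Gronwall's lemma gives the estimate in (a). Apply it to $x=Ry$ with $y\in Y$. By density, $R_1=1\star R$ is strongly continuous in $\cL(X,Y)$, and $R=I+AR_1+B\star R_1$ on $X$. For $f\in\cD(X)$ we have $R\star f=R_1\star f'\in\cD(Y)$, and convolving the last identity with $f'$ gives \eqref{lin}. This proves (a).

Let $\tilde x=R_{\tilde B}\star f$. Then $\tilde x-x=R\star((\tilde B-B)\star\tilde x)$. For $\|\tilde B-B\|\le1$, the bound on $1\star\tilde x$ yields
\[
\|\tilde x-x\|_\infty\le C\|\tilde B-B\|(\|\tilde x\|_\infty+\|f\|_{L^1(0,T)}).
\]
When $\|\tilde B-B\|$ is small, the right side is at most $C'\|\tilde B-B\|\,\|f\|_{L^1(0,T)}$. This proves (b).

Put $K=B(0)R_1+B'\star R_1$. Then $R'y=ARy+Ky$ for $y\in Y$, which gives (c). Finally, take a real $\beta$ in the resolvent set of $A$ and set
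\[
b=B(\cdot)(\beta-A)^{-1},\qquad R^\flat=R\star b=R_1b(0)+R_1\star b' .
\]
By \eqref{res}, $ARy+Ky=RAy+R^\flat(\beta-A)y$ for $y\in Y$. With $R^\sharp=R-R^\flat$ this reads $R^\sharp A-AR^\sharp=K+(A-\beta)R^\flat$, and (d) follows.
\end{proof}

\begin{lemma}\label{lem2}
Let $J$ be an operator between Hilbert spaces with $\rank J\le n$, $\|J\|\le b$ and $\|J\|_{HS}^2\ge an$, where $a,b>0$. Then $\|Jz\|^2\ge\frac a2\|z\|^2$ on a subspace of dimension at least $an/(2b^2)$.
\end{lemma}

\begin{proof}
The squared singular values below $a/2$ add up to at most $an/2$. Each of the others is at most $b^2$.
\end{proof}

\section{Controllability Results}

We call the data of \eqref{eq1} \emph{admissible} if $\varphi\in C([-\tau,0];L^2(\Omega;X))$, $\sigma\in L^2(0,T;\cL_2^0)$, and $F,G:[0,T]\times X\to X$ are continuous and Lipschitz in the second variable, with constants $C_F<\infty$ and $C_G<1$.

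\begin{definition}
A mild solution of \eqref{eq1} is a process $x\in C([-\tau,T];L^2(\Omega;X))$ that equals $\varphi$ on $[-\tau,0]$ and satisfies, for $0\le t\le T$,
\begin{align}
x(t)={}&R_B(t)\big(\varphi(0)+G(0,\varphi(-r(0)))\big)-G(t,x(t-r(t)))\notag\\
&+\int_0^tR_B(t-s)\big[\Gamma u(s)+F(s,x(s-\rho(s)))\big]ds\label{mild}\\
&+\int_0^tR_B(t-s)\sigma(s)\,dB^H(s).\notag
\end{align}
The system is controllable on $[-\tau,T]$ if for each $x_1\in X$ some $u\in L^2(\Omega;L^2(0,T;U))$ gives $x(T)=x_1$ almost surely. As in \cite{lak}, $u$ need not be adapted.
\end{definition}

\begin{definition}
Let $\lambda\in\R$ and $\ell,L>0$. We denote by $n(\lambda,\ell)\in\{0,1,\dots,\infty\}$ the supremum of the dimensions of the complex subspaces of $D(A^*)$ whose nonzero elements satisfy
\[
\|(A^*-i\lambda)z\|<\ell\|z\| .
\]
We define $n_\Gamma(\lambda,L)$ in the same way from the inequality
\begin{equation}\label{seen}
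\|z\|^2+\|(A^*-i\lambda)z\|^2<L^2\|\Gamma^*z\|^2 .
\end{equation}
\end{definition}

Thus $n$ counts the quasimodes of frequency $\lambda$, and $n_\Gamma$ counts those seen by the control. Each inequality says that a closed semibounded quadratic form on $D(A^*)$ is negative. By the min-max principle, each supremum is attained on the negative spectral subspace of the associated self-adjoint operator, which is closed in $X$.

We consider the following hypotheses.
\begin{itemize}
\item[$(\cH.1)$] $S(t)$ is onto for every $t\ge0$.
\item[$(\cH.2)$] $\Gamma$ is not compact.
\item[$(\cH.3)$] There is an integer $m\ge1$ such that for every $\ell>0$ one can find $L>0$ with
\[
n(\lambda,\ell)\le m\,n_\Gamma(\lambda,L)\qquad\text{for all real }|\lambda|\ge L .
\]
\end{itemize}

\begin{theorem}\label{th1}
Let $A$ generate a strongly continuous semigroup on $X$ and let $\Gamma\in\cL(U,X)$. The following are equivalent.
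\begin{itemize}
\item[(i)] $W_T^B$ is onto for some $T>0$ and some $B\in\cK$.
\item[(ii)] For every $T>0$ there is $B\in\cK$, vanishing outside $(T/2,T)$, such that $W_T^B$ is onto.
\item[(iii)] $(\cH.1)$, $(\cH.2)$ and $(\cH.3)$ hold.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). By duality, $W_T^B$ is onto if and only if, for some $c>0$,
\begin{equation}\label{obs}
\int_0^T\|\Gamma^*R_B(t)^*z\|^2dt\ge c\|z\|^2,\qquad z\in X .
\end{equation}
Steps 1 and 2 show that (i) implies (iii). Steps 3 to 5 show that (iii) implies (ii).

\medskip
\noindent\emph{Step 1: necessity of $(\cH.1)$ and $(\cH.2)$.}
By Lemma \ref{lem1}(c) and Young's inequality, \eqref{obs} gives $\int_0^T\|S(t)^*z\|^2dt\ge c'\|z\|^2$. Let $M=\sup_{[0,T]}\|S\|$ and choose $t_0\in(0,T)$ with $M^2t_0\le c'/2$. Then
\[
TM^2\|S(t_0)^*z\|^2\ge\int_{t_0}^T\|S(t)^*z\|^2dt\ge\frac{c'}2\|z\|^2 .
\]
So $S(t_0)$ is onto, and $(\cH.1)$ follows from the semigroup law.

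If $\Gamma$ were compact, $t\mapsto R_B(t)\Gamma$ would be norm continuous with compact values. Then $W_T^B$ would be compact, and hence not onto.

\medskip
\noindent\emph{Step 2: necessity of $(\cH.3)$.}
We may assume $\ell\ge1$. Let $E\subset D(A^*)$ be a finite-dimensional subspace on which $\|(A^*-i\lambda)z\|\le\ell\|z\|$. The constants in this step do not depend on $\ell$, $\lambda$ or $E$. For $z\in E$ and $t\in[0,T]$, Lemma \ref{lem1}(d) gives
\[
|\lambda|\,\|R^\flat(t)^*z\|=\|(AR^\flat(t))^*z-R^\flat(t)^*(A^*-i\lambda)z\|\le C\ell\|z\| .
\]
It also shows that $R^\sharp(t)^*$ preserves $D(A^*)$ and has a bounded commutator with $A^*$. Therefore
\begin{equation}\label{sharp}
\|R^\sharp(t)^*z\|+\|(A^*-i\lambda)R^\sharp(t)^*z\|\le C\ell\|z\| .
\end{equation}

If $|\lambda|\ge C'\ell$ with $C'$ large, the first estimate and \eqref{obs} imply
\[
\int_0^T\|\Gamma^*R^\sharp(t)^*z\|^2dt\ge\frac c4\|z\|^2,\qquad z\in E .
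\]
Summing over an orthonormal basis of $E$, we find a time $t$ with
\[
\|\Gamma^*R^\sharp(t)^*|_E\|_{HS}^2\ge\frac{c}{4T}\dim E .
\]
By Lemma \ref{lem2}, there is a subspace $E'\subset E$ with $\dim E'\ge\frac1m\dim E$ on which $\|\Gamma^*R^\sharp(t)^*z\|\ge c''\|z\|$. Here $m$ and $c''$ are independent of $\ell,\lambda,E$. The space $R^\sharp(t)^*E'$ has the same dimension as $E'$. By \eqref{sharp}, its nonzero elements satisfy \eqref{seen} with $L=C''\ell$, where we may take $C''\ge C'$. Taking the supremum over $E$ proves $(\cH.3)$.

\medskip
\noindent\emph{Step 3: a decomposition of $X$ into quasimodes.}
Assume (iii) and fix $T>0$. By $(\cH.1)$, $S(1)^*$ is bounded below. Hence, with $M=\sup_{[0,1]}\|S\|$ and some $m_0>0$,
\[
m_0\|z\|\le\|S(t)^*z\|\le M\|z\|,\qquad0\le t\le1 .
\]
Put $\kappa=8\pi/T$. Choose an integer $q\ge m$ such that $h=2\pi/(q\kappa)\le1$, and let $\lambda_j=jq\kappa$ for $j\in\mathbb Z$. For real $\phi\in C_c^\infty(0,1)$ define
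\[
S_j^\phi=\frac1h\int_0^h\phi(t/h)e^{i\lambda_jt}S(t)\,dt,\qquad P_j^\phi=(S_j^\phi)^* .
\]
These operators commute with $A$ and $A^*$ respectively. Integration by parts gives
\begin{equation}\label{ibp}
(A+i\lambda_j)S_j^\phi=-h^{-1}S_j^{\phi'},\qquad(A^*-i\lambda_j)P_j^\phi=-h^{-1}P_j^{\phi'} .
\end{equation}
Parseval's identity on $[0,h]$ gives
\begin{equation}\label{frame}
m_0^2\|\phi\|_2^2\|z\|^2\le\sum_j\|P_j^\phi z\|^2\le M^2\|\phi\|_2^2\|z\|^2 .
\end{equation}
The upper bound also holds for $S_j^\phi$. Together with the dual form of \eqref{frame}, this yields
\begin{equation}\label{bessel}
\sum_j\|S_j^\phi x\|^2\le C_\phi\|x\|^2,\qquad\Big\|\sum_jS_j^\phi x_j\Big\|^2\le C_\phi\sum_j\|x_j\|^2 .
\end{equation}

Fix $\phi$ with $\|\phi\|_2=1$ and set $\ell=2M\|\phi'\|_2/(m_0h)$. Let $\Pi_j$ be the spectral projection of $|A^*-i\lambda_j|$ on $[0,\ell)$, which has rank $n(\lambda_j,\ell)$. By \eqref{ibp} and \eqref{frame},
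\[
\sum_j\|(I-\Pi_j)P_j^\phi z\|^2\le(\ell h)^{-2}\sum_j\|P_j^{\phi'}z\|^2\le\tfrac14m_0^2\|z\|^2 .
\]
Consequently
\begin{equation}\label{low}
\sum_j\|\Pi_jP_j^\phi z\|^2\ge\tfrac34m_0^2\|z\|^2 .
\end{equation}

\medskip
\noindent\emph{Step 4: choice of the resolvent operator.}
Take $L$ from $(\cH.3)$ and $j_0\ge1$ with $\lambda_{j_0}\ge L$. For $j\ge j_0$, let $E_j$ be a closed subspace of dimension $n_\Gamma(\lambda_j,L)$ whose nonzero elements satisfy \eqref{seen} with $\lambda=\lambda_j$. By $(\cH.3)$, $\Ran\Pi_j$ splits into $m$ orthogonal pieces, each of which embeds isometrically in $E_j$. So there are contractions $J_{j,p}$ with values in $E_j$, for $0\le p<m$, such that
\[
\sum_p\|J_{j,p}z\|^2=\|\Pi_jz\|^2 .
\]

For $e\in E_j$ and $t\le1$ we have $\|e\|\le L\|\Gamma^*e\|$ and
\[
\|e^{-i\lambda_jt}S(t)^*e-e\|\le ML\|\Gamma\|t\|e\| .
\]
Choose $\psi\in C_c^\infty(0,1)$, nonnegative, of integral one, and supported close enough to $0$. Then
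\begin{equation}\label{psi}
\|\Gamma^*P_j^\psi e\|\ge\|e\|/(2L)\qquad\text{for all }e\in E_j,\ j\ge j_0 .
\end{equation}

By $(\cH.2)$, $\Gamma^*$ is bounded below on an infinite-dimensional closed subspace of $X$. Let $J_0$ be a real isometry from $X$ into that subspace, and let $\beta$ be a real point of the resolvent set of $A$. Take a real $g\in C_c^\infty(T/2,T)$ equal to $1$ on $I_0=[5T/8,7T/8]$. Define
\begin{gather*}
Z_+(t)=g(t)\sum_{p=0}^{m-1}\sum_{j\ge j_0}e^{-i(\lambda_j+p\kappa)t}S_j^\phi J_{j,p}^*S_j^\psi,\\
Z(t)=g(t)(\beta-A)^{-1}J_0^*+Z_+(t)+\overline{Z_+(t)} ,
\end{gather*}
where $\overline{Z_+}x=\overline{Z_+\bar x}$. By \eqref{bessel}, the series converges strongly and uniformly in $t$. The operators $Z(t)$ are real.

Since $q\ge m$, the numbers $0$ and $\pm(\lambda_j+p\kappa)$ are distinct multiples of $\kappa=2\pi/|I_0|$. For real $z$, orthogonality on $I_0$ and \eqref{psi} give
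\begin{align*}
\frac1{|I_0|}\int_{I_0}\|\Gamma^*Z(t)^*z\|^2dt
&=\|\Gamma^*J_0(\beta-A^*)^{-1}z\|^2+2\sum_{j,p}\|\Gamma^*P_j^\psi J_{j,p}P_j^\phi z\|^2\\
&\ge c\Big(\|(\beta-A^*)^{-1}z\|^2+\sum_{j\ge j_0}\|\Pi_jP_j^\phi z\|^2\Big).
\end{align*}
By conjugation, the terms of \eqref{low} with indices $j$ and $-j$ are equal. The finitely many terms with $|j|<j_0$ are at most $C\|(\beta-A^*)^{-1}z\|^2$, because $P_j^\phi(\beta-A^*)$ is bounded by \eqref{ibp}. Hence
\begin{equation}\label{Zobs}
\int_0^T\|\Gamma^*Z(t)^*z\|^2dt\ge c\|z\|^2 .
\end{equation}

\medskip
\noindent\emph{Step 5: computation of the kernel.}
We construct $B\in\cK$, vanishing outside $(T/2,T)$, such that
\begin{equation}\label{real}
Z\star(x'-Ax)=S\star B\star x\qquad\text{for all }x\in\cD(Y).
\end{equation}
Consider first a single term $\eta(t)\Phi$, with $\eta\in C_c^\infty(T/2,T)$ and $\Phi\in\cL(X,Y)$. The function $v=\eta\Phi\star(x'-Ax)$ lies in $\cD(Y)$, and
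\[
v'-Av=\big[\eta''\Phi-\eta'(A\Phi+\Phi A)+\eta A\Phi A\big]\star x .
\]
The bracket belongs to $\cK$ and satisfies \eqref{real} for this term. This deals with the first term of $Z$.

For the term of $Z_+$ with indices $j,p$, write $g_p=ge^{-ip\kappa t}$ and $J=J_{j,p}^*$. By \eqref{ibp}, the bracket equals
\[
e^{-i\lambda_jt}\Big[g_p''S_j^\phi JS_j^\psi+h^{-1}g_p'\big(S_j^{\phi'}JS_j^\psi+S_j^\phi JS_j^{\psi'}\big)+h^{-2}g_pS_j^{\phi'}JS_j^{\psi'}\Big].
\]
By \eqref{bessel}, the sum over $j$ converges strongly and uniformly in $t$. On a vector $y\in Y$, the series of time derivatives also converges uniformly. Indeed
\[
i\lambda_jS_j^\psi y=-S_j^\psi Ay-h^{-1}S_j^{\psi'}y
\]
is square summable, and the same holds with $\psi'$ in place of $\psi$. Adding up all terms and their conjugates, we obtain a real $B\in\cK$. Identity \eqref{real} follows by dominated convergence.

Now let $\theta>0$, $f\in\cD(X)$, $x=S\star f$ and $\tilde x=x+\theta Z\star f$. By \eqref{real}, $\tilde x=S\star(f+\theta B\star x)$. Thus $\tilde x\in\cD(Y)$ and
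\[
\tilde x'=A\tilde x+\theta B\star x+f .
\]
On $[0,T/2]$ we have $\tilde x=x$ and $B=0$. Therefore $B\star x=B\star\tilde x$ on $[0,T]$, and Theorem \ref{grimmer} gives $\tilde x=R_{\theta B}\star f$ there. In other words,
\[
R_{\theta B}(t)=S(t)+\theta Z(t),\qquad0\le t\le T .
\]
By \eqref{Zobs}, the kernel $\theta B$ satisfies \eqref{obs} when $\theta$ is large. This proves (ii).
\end{proof}

\begin{corollary}\label{cor1}
Suppose that $r(T)>0$ and $\rho(T)>0$, and put
\[
\delta=T-\max\Big\{0,\ T-r(T),\ \max_{0\le t\le T}(t-\rho(t))\Big\}>0 .
\]
\begin{itemize}
\item[(a)] If $W_\delta^B$ is onto, then \eqref{eq1} is controllable on $[-\tau,T]$ for all admissible data.
\item[(b)] There is $B\in\cK$ such that \eqref{eq1} is controllable on $[-\tau,T]$ for all admissible data if and only if $(\cH.1)$--$(\cH.3)$ hold.
\end{itemize}
\end{corollary}

\begin{proof}
Fix $u$. By \eqref{wiener} and dominated convergence, the right side of \eqref{mild} is continuous in mean square. For the norm $\sup_te^{-\alpha t^+}(\E\|x(t)\|^2)^{1/2}$, it defines a map with Lipschitz constant at most $C_G+C_F\|R_B\|_\infty/\alpha$. This is less than $1$ for large $\alpha$. So a mild solution exists, and it is unique on every interval $[-\tau,t]$ with $t\le T$.

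Let $x^0$ be the solution for $u=0$. If $u$ vanishes on $[0,T-\delta]$, then $x=x^0$ up to time $T-\delta$. At $t=T$, all the delayed arguments in \eqref{mild} are at most $T-\delta$. Hence
\[
x(T)=x^0(T)+W_\delta^B\big(u(T-\delta+\cdot)\big).
\]
Applying a bounded right inverse of $W_\delta^B$ to $x_1-x^0(T)$ proves (a). Sufficiency in (b) follows from (a) and Theorem \ref{th1}. For necessity, take $F$, $G$, $\sigma$ and $\varphi$ equal to zero. Controllability then forces $W_T^B$ to be onto, and Theorem \ref{th1} applies.
\end{proof}

\begin{remark}
We have not used \cite[Theorem 3.3]{lak}, which needs an additional hypothesis when the delay may vanish. In $\R^2$, take $A(x_1,x_2)=(x_2,0)$, $\Gamma u=(0,u)$ and $F(t,x)=-Ax$, with $B$, $G$, $\sigma$ and $\rho$ equal to zero. Then $W_T^0$ is onto, but the first coordinate of every solution is constant.
\end{remark}

\section{Examples}

\subsection{The heat equation}
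In the example of \cite[Section 4]{lak}, $A$ is the Dirichlet Laplacian on $(0,\pi)$. For $t>0$ the operator $S(t)$ is compact, so $(\cH.1)$ fails. As one expects from \cite{tri,lw}, the hypothesis that $W_T^B$ is onto cannot be met in that example. Theorem \ref{th1} shows that no other kernel in $\cK$ and no other bounded control operator would repair it.

\subsection{A wave equation with too few visible modes}
For a bounded domain $\cO$, let $\Lambda=(-\Delta)^{1/2}$ with Dirichlet conditions, and put
\begin{equation}\label{waveA}
X=H_0^1(\cO)\times L^2(\cO),\qquad A(w,v)=(v,-\Lambda^2w).
\end{equation}
With the norm $(\|\Lambda w\|^2+\|v\|^2)^{1/2}$, the operator $A$ is skew-adjoint.

Take $\cO=(0,\pi)^2$, $U=L^2(0,\pi)$ and $\Gamma u=(0,\sqrt{2/\pi}\,u(\xi_1)\sin\xi_2)$. Then $(\cH.1)$ and $(\cH.2)$ hold. Let $X_1$ be the reducing subspace of states proportional to $\sin\xi_2$. On $X_1$, the operator $A$ has the simple, uniformly separated eigenvalues $\pm i\sqrt{1+k^2}$, $k\ge1$. Their eigenvectors show that $n_\Gamma(\lambda,4)\ge1$ for all $\lambda$, so the control acts at every frequency.

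On the other hand, if $z$ satisfies \eqref{seen}, its projection $z_1$ on $X_1$ is nonzero and $\|(A^*-i\lambda)z_1\|<L\|z_1\|$. Hence $n_\Gamma(\lambda,L)\le C(1+L)$ for all $\lambda$. But $n(\lambda,1)$ is unbounded as $\lambda\to\infty$, because the number of eigenvalues of $\Lambda$ below $\lambda$ grows quadratically. So $(\cH.3)$ fails, and no kernel in $\cK$ gives exact controllability in any time.

\subsection{The wave equation with generic memory}
Let $\cO\subset\R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary, and let $\omega\subset\cO$ be measurable. Write $L^2=L^2(\cO)$ and $\cV=H^2\cap H_0^1$, with norm $\|\Lambda^2\cdot\|$. We consider
\begin{equation}\label{wave}
\cL w:=w''-\Delta w-N\star w=1_\omega u .
\end{equation}
The kernel $N$ ranges over the Banach space $\cN$ defined like $\cK$, with $\cL(\cV,L^2)$ in place of $\cL(Y,X)$. This space contains the classical kernels $b(t)\Delta$, for $b$ bounded with bounded and uniformly continuous derivative. Equation \eqref{wave} is \eqref{lin} with \eqref{waveA}, $B(t)(w,v)=(0,N(t)w)$ and $f=\Gamma u=(0,1_\omega u)$, where $U=L^2$. We write $W^N$ for the corresponding operator $W_T^B$.

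\begin{theorem}\label{th2}
Let $|\omega|>0$ and $T>0$. The set of $N\in\cN$ for which \eqref{wave} is exactly controllable in $H_0^1\times L^2$ at time $T$ is open and dense in $\cN$.
\end{theorem}

We need the following form of the sharp Weyl law, see \cite{see} and \cite[Section 17.5]{hor}; for $d=1$ it is elementary. Let $(e_n)$ be a real orthonormal eigenbasis, $\Lambda e_n=\nu_ne_n$, with $\nu_n$ nondecreasing. Then
\[
\#\{n:\nu_n\le\mu\}=c_d|\cO|\mu^d+O(\mu^{d-1}),\qquad\sum_{\nu_n\le\mu}e_n(\xi)^2=c_d\mu^d+O(\mu^{d-1}),
\]
where $c_d>0$ and the second formula is uniform on compact subsets of $\cO$. Let $\Pi(\cdot)$ be the spectral measure of $\Lambda$. Since $\omega$ contains a compact set of positive measure, there are $C_1,c_1,\ell_0>0$ such that
\begin{align}
\rank\Pi([\mu-\ell,\mu+\ell])&\le C_1\ell\mu^{d-1},&&1\le\ell\le\mu/2,\label{w1}\\
\|\Pi([\mu-\ell,\mu+\ell])1_\omega\|_{HS}^2&\ge c_1\ell\mu^{d-1},&&\ell_0\le\ell\le\mu/2.\label{w2}
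\end{align}

We also need a version of Step 5 above that starts from an arbitrary kernel and keeps the form \eqref{wave}.

\begin{lemma}\label{lem3}
Let $N\in\cN$ and $Z(t)=\sum_k\eta_k(t)\Phi_k$, where $\eta_k\in C_c^\infty(T/2,T)$ and $\Phi_k\in\cL(L^2,\cV)$. Define, term by term,
\[
Z_l=Z''+\Lambda^2Z,\qquad Z_r=Z''+Z\Lambda^2,\qquad P_0=Z_l''+Z_l\Lambda^2 .
\]
Suppose that the following series converge strongly, uniformly in $t$, to operators of norm at most $b$:
\[
Z,\ Z_l\ \text{in }\cL(L^2);\quad1\star Z\ \text{in }\cL(L^2,\cV);\quad Z_r\ \text{in }\cL(\cV);\quad P_0,\ P_0'\ \text{in }\cL(\cV,L^2).
\]
Then there is $P\in\cN$, with $\|P\|\le C(N,T)\,b$, such that for all $\varepsilon\in\R$ and $u\in C_c^\infty((0,T);L^2)$,
\[
W^{N+\varepsilon P}u=W^Nu+\varepsilon W^Zu,\qquad W^Zu:=\big((Z\star1_\omega u)(T),\ (Z\star1_\omega u)'(T)\big).
\]
\end{lemma}

\begin{proof}
Put $Z_N=N(0)(1\star Z)+N'\star(1\star Z)$, which equals $N\star Z$ for finite sums. Define
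\[
P=P_0-N\star Z_r-(Z_l-Z_N)\star N .
\]
In each convolution the time derivative can be put on $N$. So $P$ is strongly $C^1$ in $\cL(\cV,L^2)$, and $P,P'$ are bounded by $Cb$ on $[0,T+1]$. Moreover $P=0$ on $[0,T/2]$. After multiplication by a fixed cutoff equal to $1$ on $[0,T]$ and to $0$ beyond $T+1$, we have $P\in\cN$ and $\|P\|\le Cb$.

Let $f=1_\omega u$, and let $w\in\cD(\cV)$ solve $\cL w=f$. Then $Z\star f=(1\star Z)\star f'$ lies in $\cD(\cV)$, and on $[0,T]$
\[
\cL(Z\star f)=(Z_l-Z_N)\star(w''+\Lambda^2w-N\star w)=P\star w .
\]
For a finite sum this is integration by parts. The assumed convergence lets us pass to the limit. Thus $\tilde w=w+\varepsilon Z\star f$ satisfies $\cL\tilde w=f+\varepsilon P\star w$. Since $\tilde w=w$ and $P=0$ on $[0,T/2]$, we have $P\star w=P\star\tilde w$ on $[0,T]$. Hence $\tilde w$ is the solution for the kernel $N+\varepsilon P$ on $[0,T]$.
\end{proof}

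\begin{proof}[Proof of Theorem \ref{th2}]
Surjective operators form an open set, so openness follows from Lemma \ref{lem1}(b). To prove density, fix $N\in\cN$. We introduce a large parameter $\ell$. The kernel $P$ will have norm $O(\ell)$, and we shall only need to add it with a coefficient of order $\ell^{-3/2}$. No constant below depends on $\ell$ or on the index $k$.

Let $a=T/8$, $\kappa=2\pi/a$ and $\mu_k=k\kappa$. Let $D_k=\Ran\Pi([\mu_k,\mu_{k+1}))$, so that $\dim D_k\le C_2\mu_k^{d-1}$ for $k\ge1$. Choose a real $\chi\in C_c^\infty(T/2,T)$ with $\sum_{n\in\mathbb Z}\chi(t+na)=2/a$; a mollification of $\frac2a1_{[5T/8,3T/4]}$ will do. For $k,l\ge1$,
\begin{equation}\label{bio}
\begin{gathered}
\int\chi\cos\mu_kt\cos\mu_lt\,dt=\int\chi\sin\mu_kt\sin\mu_lt\,dt=\delta_{kl},\\
\int\chi\cos\mu_kt\sin\mu_lt\,dt=0 .
\end{gathered}
\end{equation}
Choose a real $g\in C_c^\infty(T/2,T)$ equal to $1$ near the support of $\chi$.

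\medskip
\noindent\emph{Step 1: choice of the control profiles.}
Fix $\gamma=\min\{1,c_1/(40C_1)\}$ and an integer $q\ge16C_2/(\kappa c_1)$. Let $\ell\ge\max\{\ell_0,1/\gamma,4C_2/c_1\}$, and let $k_0$ be the first index with $\mu_{k_0}\ge2\ell$. For $k\ge k_0$ put
\[
\Pi_k=\Pi([\mu_k-\ell,\mu_k+\ell]),\qquad\Pi_k^0=\Pi([\mu_k-\gamma\ell,\mu_k+\gamma\ell]).
\]
For real $v\in L^2$, let $z_k(v)$ be the image under $W^N$ of the complex control
\[
s\mapsto\chi(T-s)e^{i\mu_k(s-T)}v .
\]
We choose by induction real subspaces $U_k\subset L^2$, with $\dim U_k=\dim D_k$, having the following properties for $v\in U_k$:
\begin{itemize}
\item[(1)] $\|\Pi_k1_\omega v\|\ge c_2\|v\|$, where $c_2^2=c_1/(2C_1)$;
\item[(2)] $\Pi_k^0$ annihilates $1_\omega v$ and both components of $z_k(v)$;
\item[(3)] $E_k:=\Pi_k1_\omega U_k$ is orthogonal to $E_l$ whenever $k_0\le l<k$ and $l\equiv k\pmod q$.
\end{itemize}

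By \eqref{w1}, \eqref{w2} and Lemma \ref{lem2}, property (1) holds on a subspace of dimension at least $\frac12c_1\ell\mu_k^{d-1}$. Property (2) imposes at most
\[
5\rank\Pi_k^0\le5C_1\gamma\ell\mu_k^{d-1}\le\tfrac18c_1\ell\mu_k^{d-1}
\]
real linear conditions. In (3), only the indices with $\mu_k-\mu_l\le2\ell$ matter, and there are at most $2\ell/(q\kappa)$ of them. They too impose at most $\frac18c_1\ell\mu_k^{d-1}$ conditions. The remaining dimension is at least $\frac14c_1\ell\mu_k^{d-1}\ge\dim D_k$, so $U_k$ exists.

Let $\Psi_k:L^2\to D_k$ vanish on $E_k^\perp$ and be such that $\Psi_k1_\omega$ maps $U_k$ isometrically onto $D_k$. Then $\Psi_k=\Psi_k\Pi_k$, and $\|\Psi_k\|\le1/c_2$ by (1). Set
\[
Z(t)=g(t)\sum_{k\ge k_0}\mu_k^{-1}\cos(\mu_kt)\,\Psi_k .
\]

\medskip
\noindent\emph{Step 2: the kernel has norm $O(\ell)$.}
By (3),
\begin{equation}\label{B0}
\sum_k\|\Psi_ky\|^2\le qc_2^{-2}\|y\|^2 .
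\end{equation}
We claim that, for $y\in\cV$,
\begin{equation}\label{B1}
\sum_k\Big(\mu_k^4\|\Psi_ky\|^2+\mu_k^2\|\Psi_k(\Lambda^2-\mu_k^2)y\|^2\Big)\le C\ell^2\|\Lambda^2y\|^2 .
\end{equation}
Group the indices into blocks $n\ell\le\mu_k<(n+1)\ell$, with $n\ge2$. Within such a block, $y$ may be replaced by $y_n=\Pi([(n-1)\ell,(n+2)\ell])y$. Write
\[
(\Lambda^2-\mu_k^2)y_n=(\Lambda^2-n^2\ell^2)y_n+(n^2\ell^2-\mu_k^2)y_n .
\]
The first vector does not depend on $k$ and has norm at most $Cn\ell^2\|y_n\|$. The scalar in the second term is $O(n\ell^2)$. By \eqref{B0}, the block contributes at most $C\ell^2(n\ell)^4\|y_n\|^2\le C\ell^2\|\Lambda^2y_n\|^2$. The spectral intervals overlap at most four times, which proves \eqref{B1}.

The operators
\[
a_k(t)=\mu_k^{-1}g''+2ig'+g\mu_k^{-1}(\Lambda^2-\mu_k^2)\quad\text{on }D_k
\]
are bounded uniformly in $k$, and so is each of their time derivatives. In the notation of Lemma \ref{lem3},
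\begin{align*}
Z_l&=\operatorname{Re}\sum_ke^{i\mu_kt}a_k\Psi_k,\\
Z_r&=\operatorname{Re}\sum_ke^{i\mu_kt}\big[(\mu_k^{-1}g''+2ig')\Psi_k+\mu_k^{-1}g\Psi_k(\Lambda^2-\mu_k^2)\big],\\
P_0&=\operatorname{Re}\sum_ke^{i\mu_kt}\big[(a_k''+2i\mu_ka_k')\Psi_k+a_k\Psi_k(\Lambda^2-\mu_k^2)\big].
\end{align*}
The coefficient of $\Psi_k$ in $1\star Z$ is $O(\mu_k^{-2})$. In every series the $k$-th term takes values in $D_k$. These spaces are mutually orthogonal, and $\Lambda^2\le4\mu_k^2$ on $D_k$. Therefore \eqref{B0} controls $Z$, $Z_l$ and $1\star Z$, while \eqref{B1} controls $Z_r$, $P_0$ and $P_0'$. Lemma \ref{lem3} applies and gives a kernel $P$ with
\begin{equation}\label{Pnorm}
\|P\|\le C\ell .
\end{equation}

\medskip
\noindent\emph{Step 3: the chosen controls have little effect for the kernel $N$.}
We prove that, for finitely many vectors $v_k\in U_k$,
\begin{equation}\label{small}
\Big\|\sum_kz_k(v_k)\Big\|^2\le C\ell^{-3}\sum_k\|v_k\|^2 .
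\end{equation}
Fix $k$, a unit vector $v\in U_k$, and write $\mu=\mu_k$. For $\theta\in C_c^\infty(0,T)$, let $x^\theta=(w,w')$ be the solution of $\cL w=\theta(s)e^{i\mu s}1_\omega v$ with zero initial data.

By (2), the spectral support of $1_\omega v$ avoids $[\mu-\gamma\ell,\mu+\gamma\ell]$. So we may define $y=(\Lambda^2-\mu^2)^{-1}1_\omega v$, and
\[
\|\Lambda y\|+\mu\|y\|\le C/\ell,\qquad\|\Lambda^2y\|\le1+\mu^2\|y\|\le C\mu/\ell .
\]
The function $w_0=\theta e^{i\mu s}y$ satisfies $\|(w_0,w_0')\|_\infty\le C_\theta/\ell$ and
\[
\cL w_0-\theta e^{i\mu s}1_\omega v=(\theta''+2i\mu\theta')e^{i\mu s}y-N\star w_0 .
\]
Integration of the oscillating factor gives $\|\Lambda^2(1\star w_0)\|_\infty\le C_\theta/\ell$. Since $N\star w_0=N(0)(1\star w_0)+N'\star(1\star w_0)$, the right side above is $O(1/\ell)$ in $L^2$. By Theorem \ref{grimmer}, $\|x^\theta\|_\infty\le C_\theta/\ell$. The primitive of the forcing is $O(1/\mu)$, so Lemma \ref{lem1}(a) also gives $\|B\star x^\theta\|_\infty\le C_\theta/\ell$.

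Differentiation commutes with convolution, whence $(x^\theta)'=i\mu x^\theta+x^{\theta'}$. The forcing vanishes at time $T$, so \eqref{lin} yields
\[
(A-i\mu)x^\theta(T)=x^{\theta'}(T)-(B\star x^\theta)(T).
\]
Taking $\theta(s)=\chi(T-s)$, we conclude that
\begin{equation}\label{quasi}
\|(A-i\mu_k)z_k(v)\|\le C\ell^{-1}\|v\|,\qquad v\in U_k .
\end{equation}

Expand in an orthonormal eigenbasis of $A$, whose eigenvalues are $i\nu$ with $\nu=\pm\nu_n$. By (2), only eigenvalues with $|\nu-\mu_k|>\gamma\ell$ occur in $z_k(v_k)$. For each real $\nu$,
\[
\sum_{k:\ |\nu-\mu_k|>\gamma\ell}|\nu-\mu_k|^{-2}\le C/\ell .
\]
The Cauchy--Schwarz inequality, applied to each coefficient, gives
\[
\Big\|\sum_kz_k(v_k)\Big\|^2\le\frac C\ell\sum_k\|(A-i\mu_k)z_k(v_k)\|^2 .
\]
Together with \eqref{quasi}, this proves \eqref{small}.

\medskip
\noindent\emph{Step 4: control of the high frequencies.}
Let $X_0\subset X$ be the finite-dimensional space of pairs whose components lie in $\Ran\Pi([0,\mu_{k_0}))$, and let $X_1=X_0^\perp$. Consider $x=(\sum w_k,\sum\tilde w_k)\in X_1$, where the sums are finite and $w_k,\tilde w_k\in D_k$. Choose $v_k,\tilde v_k\in U_k$ with
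\[
\Psi_k1_\omega v_k=\mu_kw_k,\qquad\Psi_k1_\omega\tilde v_k=-\tilde w_k .
\]
Then $\sum(\|v_k\|^2+\|\tilde v_k\|^2)\le\|x\|^2$. Define a control $\mathcal Cx$ by
\[
(\mathcal Cx)(T-t)=\chi(t)\sum_k\big(\cos(\mu_kt)v_k+\sin(\mu_kt)\tilde v_k\big).
\]
By Parseval's identity, $\mathcal C$ extends to a bounded operator from $X_1$ to $L^2(0,T;L^2)$.

Since $g=1$ near the support of $\chi$, \eqref{bio} gives $W^Z\mathcal Cx=x$. On the other hand,
\[
W^N\mathcal Cx=\operatorname{Re}\sum_kz_k(v_k)-\operatorname{Im}\sum_kz_k(\tilde v_k),
\]
so $\|W^N\mathcal C\|\le C_3\ell^{-3/2}$ by \eqref{small}. Put $\varepsilon=2C_3\ell^{-3/2}$ and $N_1=N+\varepsilon P$. By Lemma \ref{lem3},
\[
W^{N_1}\mathcal C=\varepsilon I+W^N\mathcal C\quad\text{on }X_1 .
\]
Followed by the projection on $X_1$, this operator is invertible by a Neumann series. With \eqref{Pnorm} we obtain
\begin{equation}\label{codim}
\Ran W^{N_1}+X_0=X,\qquad\|N_1-N\|\le C\ell^{-1/2}.
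\end{equation}

\medskip
\noindent\emph{Step 5: control of the remaining modes.}
Now fix $\ell$ and write $W=W^{N_1}$. The range of the bounded operator $W$ has finite codimension, so it is closed. Let $e_1,\dots,e_n$ be the eigenfunctions with eigenvalue below $\mu_{k_0}$, and let $v=|\omega|^{-1/2}1_\omega$. For an integer $k\ge1$ to be chosen, define
\[
\tilde Z(t)y=g(t)\langle y,v\rangle\sum_{j=1}^n\mu_{k+j}^{-1}\cos(\mu_{k+j}t)\,e_j .
\]
This is a finite sum, so Lemma \ref{lem3}, applied at $N_1$, provides a kernel $\tilde P\in\cN$. We have
\[
W^{\tilde Z}u=\Big(\sum_j\mu_{k+j}^{-1}\alpha_j(u)e_j,\ -\sum_j\beta_j(u)e_j\Big),
\]
where
\begin{align*}
\alpha_j(u)&=\int_0^Tg\cos(\mu_{k+j}t)\,\langle u(T-t),v\rangle\,dt,\\
\beta_j(u)&=\int_0^T\big(g\sin(\mu_{k+j}t)-\mu_{k+j}^{-1}g'\cos(\mu_{k+j}t)\big)\langle u(T-t),v\rangle\,dt .
\end{align*}
These $2n$ functionals are bounded uniformly in $k$. By \eqref{bio}, they are biorthogonal to the $2n$ controls given by
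\[
u(T-t)=\chi(t)\cos(\mu_{k+j}t)v\quad\text{and}\quad u(T-t)=\chi(t)\sin(\mu_{k+j}t)v .
\]
By the Riemann--Lebesgue lemma, the images of these controls under $W$ tend to $0$ as $k\to\infty$. Because $\Ran W$ is closed, their distances to $\ker W$ also tend to $0$. So for large $k$ the $2n$ functionals are linearly independent on $\ker W$, which means that $W^{\tilde Z}(\ker W)=X_0$.

For every $\varepsilon'\ne0$, the range of $W^{N_1+\varepsilon'\tilde P}=W+\varepsilon'W^{\tilde Z}$ therefore contains $X_0$. This operator agrees with $W$ modulo $X_0$, so it is onto by \eqref{codim}. Taking $\ell$ large and then $\varepsilon'$ small makes $N_1+\varepsilon'\tilde P$ as close to $N$ as we wish.
\end{proof}

We conclude with the neutral stochastic wave equation
\begin{equation}\label{swave}
\left\{\begin{aligned}
&\partial_t^2y=\Delta y+\int_0^tN(t-s)y(s)\,ds+f(w(t-\tau_2))+1_\omega u+\sigma(t)\frac{dB^H}{dt},\\
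&y(t)=w(t)+c\,w(t-\tau_1),
\end{aligned}\right.
\end{equation}
in $\cO$, with Dirichlet conditions. We assume that $0<\tau_1,\tau_2\le\tau$, $|c|<1$, $f:\R\to\R$ is Lipschitz, $\sigma\in L^2(0,T;\cL_2^0)$ acts into $L^2$, and the initial history is admissible.

\begin{corollary}
There is a dense $G_\delta$ subset of $\cN$ whose elements $N$ have the following property. For every nonempty open $\omega\subset\cO$ and every $T>0$, equation \eqref{wave} is exactly controllable at time $T$. Moreover, for all data as above, \eqref{swave} is controllable on $[-\tau,T]$ by controls that need not be adapted.
\end{corollary}

\begin{proof}
Intersect the open dense sets of Theorem \ref{th2} over the times $1/n$ and over the balls in $\cO$ with rational centre and radius. By Baire's theorem the intersection is dense. The range of the control map increases with $T$ and with $\omega$, which gives the first assertion. System \eqref{swave} has the form \eqref{eq1} with $x=(w,\partial_tw)$, $G(t,x)=cx$ and $F(t,x)=(0,f(w))$. These data are admissible, and Corollary \ref{cor1}(a) gives the second assertion.
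\end{proof}

\end{document}
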